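# On the limits of implicit regularization by projected noise: an all-or-nothing law for non-compact symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menon, Stromme and Vacher showed that Langevin dynamics with noise projected orthogonally to an isometric group action is implicitly regularized by the log volume of the orbits. We determine how far this extends to non-isometric symmetries. We consider linear groups closed under transposition, on a region where the orbits are non-degenerate, with fully projected noise, weight decay and barrier losses. If the minimum-norm points of every orbit are also its flattest points, then the orbit-volume theorem holds from balanced initializations. Otherwise there is no implicit regularizer, even approximately. For any two predictors, we construct losses for which every locally bounded regularizer selects the first, while every stationary law concentrates on the second. We decide which alternative holds for all ReLU architectures on a fixed sign pattern, and for linear networks with a common bottleneck width. Fully connected ReLU networks with biases and at least two hidden layers always fall in the second.

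## 1 Introduction

Stochastic gradients of an over-parameterized model are orthogonal to the orbits of its symmetry group. Menon, Stromme and Vacher [MSV26] modeled this by projecting the noise in Langevin dynamics. For groups of isometries, they proved that the projection is equivalent in marginal law to adding a drift along the gradient of the log orbit volume. They interpreted this as evidence that an architecture carries its own regularizer.

The symmetries that motivate the model are not isometries. They include the rescaling of ReLU neurons and the changes of basis in attention layers and linear networks. For linear networks, [MSV26, Example 3] suggests retaining only the orthogonal subgroup. However, stochastic gradients are orthogonal to the orbits of the whole group. In this work we ask whether a regularizer survives when the noise is too.

**Over-parameterization via non-compact symmetries.** Let $G\subset GL_d(\mathbb R)$, and let $\pi(x)$ be the orbit of the parameter $x$, which we call the *predictor*. Let $P_x$ be the orthogonal projection onto the normal space of the orbit. For a $G$-invariant loss $f$, we study

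$$dX_t=-(\nabla f(X_t)+\gamma X_t)\,dt+\sqrt2\,P_{X_t}\,dB_t,\qquad \gamma>0. \tag{1}$$

This is the fully projected model of [MSV26] with weight decay. For a compact group, weight decay is just part of the loss. For a non-compact group, it prevents escape along the orbits (Example 2).

An *implicit regularizer* is a function $R$ of the predictor such that, for every loss $f$, some stationary law of (1) gives the predictor a density proportional to $e^{-f-R}$. If $P$ is replaced by the identity, the stationary law of the predictor is always $e^{-f}$ times a fixed measure. Any failure is therefore caused by the projection.

**Main contribution.** We assume that $G$ is closed under transposition, that its orbits are non-degenerate on the region considered, and that the loss is a barrier (Assumption 1 and Section 2.3). Theorem 1 then gives two alternatives, separated by a criterion that does not depend on $\gamma$.

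- If the minimum-norm points of every orbit are flattest, then the theorem of [MSV26] holds on the manifold of these *balanced* points, with $G$ replaced by its orthogonal subgroup.
- Otherwise, the dynamics can be made to concentrate on any prescribed predictor, with arbitrarily large excess loss, while every locally bounded regularizer selects another prescribed predictor.

Thus the worst-case total variation error of the best locally bounded regularizer is either $0$ or $1$. Theorems 2 and 3 decide the criterion for linear and ReLU networks. The first alternative covers the query–key product of an attention head. The second covers fully connected ReLU networks with biases and two or more hidden layers.

**Organization of the paper.** Section 2 fixes the setting, and Section 3 states the results with examples. Section 4 gives the construction behind the lower bound. The appendices contain the remaining proofs.

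**Related work.** The orbit-volume drift for isometric actions appears in [Car90, HIM23, MSV26]. For deep linear networks, [MY25] computes the volume of the orthogonal orbits in the balanced manifold. The work [LM25] identifies that manifold with the minimum-norm points, using Kempf–Ness theory [KN79, RS90]. Lemma 1 below uses the same convexity. Part (a) of our main theorem shows when the geometry studied in these works is produced by (1).

Noise and weight decay are known to break the conservation laws of gradient flow [KSG+21]. Closest to our setting is [ZWLW24], which derives equation (2) for a general noise covariance and finds a *noise equilibrium* along each one-parameter symmetry. The work [ABB+26] computes a bias on a selected level set of a conserved quantity, under an adiabatic assumption. The work [PLSO26] studies the entropy of non-compact fibers for isotropic noise. Our question is whether noise equilibria on different orbits fit together into a regularizer.

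Stationary currents for anisotropic noise are discussed in [CS18], and [LWA22] gives a specially designed noise whose effect is not that of a regularizer. For deterministic gradient flow, an impossibility result appears in [VS21]. Here the noise is dictated by the symmetry, and the obstruction is characterized exactly. Our construction borrows two ideas from physics: Landauer's observation that barriers can affect stationary odds out of equilibrium [Lan75], and the ratchet [Rei02]. The reduction to a curve is in the spirit of [Kat91].

**Notation.** We write $\mathcal O_x$ for the orbit of $x$, and $Q_x=I-P_x$. Vectors in the range of $P_x$ are *horizontal*. Matrices carry the Frobenius inner product. Functions of the predictor are identified with invariant functions of $x$.

## 2 Preliminaries

### 2.1 Assumption on the group action

Let $G\subset GL_d(\mathbb R)$ be a closed subgroup with Lie algebra $\mathfrak g$, and put $K=G\cap O(d)$. Let $\mathfrak k$ and $\mathfrak p$ be the skew and the symmetric matrices in $\mathfrak g$. The *moment map* $\mu(x)\in\mathfrak p$ is defined by $\langle\mu(x),A\rangle=\langle Ax,x\rangle$ for $A\in\mathfrak p$.

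**Assumption 1.** We have $\mathfrak g=\mathfrak k\oplus\mathfrak p$ and $G=K\exp\mathfrak p$. There are an open invariant cone $D\subset\mathbb R^d\setminus\{0\}$ and a surjective submersion $\pi:D\to M$ onto a connected $n$-manifold, whose fibers are the orbits. The map $(\pi,\mu):D\to M\times\mathfrak p$ is proper.

### 2.2 Balanced points and noise equilibria

Fix a smooth volume on $M$, written $v\,d\xi$ in a chart. Define

$$J=v\sqrt{\det(\nabla\pi^i\cdot\nabla\pi^j)},\qquad U=\log J+\tfrac\gamma2|x|^2,\qquad R_*(\xi)=\min_{\pi(x)=\xi}U(x).$$

The function $J$ measures sharpness. Along an orbit that is a non-degenerate minimum of a loss, $J^2$ is proportional to the product of the non-zero Hessian eigenvalues.

Define $\nu(x)\in\mathfrak p$ by $\langle\nu(x),A\rangle=\operatorname{tr}(P_xA)$, so that $|\nu|\le\sqrt n$. The *balanced points* and the *noise equilibria* are

$$\mathcal B=\{x\in D:\mu(x)=0\},\qquad \mathcal Z=\{x\in D:\nu(x)=\gamma\mu(x)\}.$$

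Put $\Lambda=\sqrt n/\gamma$ and $D_\Lambda=\{x\in D:|\mu(x)|\le\Lambda\}$. Then $\mathcal Z\subset D_\Lambda$.

**Lemma 1 (Geometry of the orbits).**

1. Every path in $M$ has a horizontal lift through each point above it. Lifting preserves $\mu$ and commutes with $K$.
2. On each orbit, the critical points of $|x|^2$ are its minimizers. They form one $K$-orbit, namely $\mathcal O_x\cap\mathcal B$. The same holds for $U$, with $\mathcal Z$ in place of $\mathcal B$. A point minimizes $J$ on its orbit if and only if $\nu=0$ there.
3. The set $\mathcal B$ is a submanifold whose tangent space at $x$ is the horizontal space plus $\mathfrak kx$.

### 2.3 Admissible losses and the generator

A loss is *admissible* if it is a smooth function $f$ on a connected, relatively compact open set $\Omega\subset M$, and at $\partial\Omega$ we have

$$f\to\infty,\qquad |df|\to\infty,\qquad |\nabla^2f|=o(|df|^2).$$

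Norms here refer to any fixed metric on $M$, and $e^{-f}=0$ outside $\Omega$. The barrier keeps the process away from degenerate orbits, as the compact support assumption does in [MSV26].

**Lemma 2 (The dynamics).** For admissible $f$, equation (1) has a unique global strong solution in $\pi^{-1}(\Omega)$, and

$$\tfrac{d}{dt}\mu(X_t)=2\big(\nu(X_t)-\gamma\mu(X_t)\big). \tag{2}$$

Stationary laws exist, and all of them are carried by $D_\Lambda$. If $H_i$ are the horizontal lifts of the coordinate fields of a chart, then the generator is

$$L\phi=v^{-1}e^{U+f}\sum_iH_i\big(v\,e^{-U-f}\,\nabla\pi^i\cdot\nabla\phi\big)-Q\nabla U\cdot\nabla\phi. \tag{3}$$

Both lemmas are proved in Appendix A. Formula (3) splits the motion into a diffusion across orbits and a noiseless descent of $U$ along them.

## 3 Main result

### 3.1 Main result and examples

The criterion is that balanced points are flattest:

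$$\operatorname{tr}(P_xA)=0\qquad\text{for all }x\in\mathcal B\text{ and }A\in\mathfrak p. \tag{F}$$

**Theorem 1 (Main result).** Suppose Assumption 1 holds and $\gamma>0$.

**(a)** Suppose (F) holds and $f$ is admissible. Start (1) from a $K$-invariant law on $\mathcal B\cap\pi^{-1}(\Omega)$. Then $X_t$ remains in $\mathcal B$, and has the same marginal laws as the diffusion on $\mathcal B$ with generator

$$\Delta_{\mathcal B}-\nabla_{\mathcal B}\Big(f+\tfrac\gamma2|x|^2+\log\operatorname{vol}(Kx)\Big)\cdot\nabla_{\mathcal B}.$$

Moreover, (1) has a stationary law under which the predictor has density proportional to $e^{-f-R_*}$.

**(b)** Suppose (F) fails, and let $p\ne q$ be any two points of $M$. There are admissible losses $f_k$, with domains in a fixed compact set, such that:

1. $f_k$ has its unique global minimum at $p$, and $f_k(q)-f_k(p)\to\infty$;
2. for every locally bounded measurable $R:M\to\mathbb R$, the probability measures with density proportional to $e^{-f_k-R}$ converge to $\delta_p$;
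3. for every choice of stationary laws $\rho_k$ of (1) with loss $f_k$, we have $\pi_\#\rho_k\to\delta_q$.

Part (b) concerns only the law of the predictor, so it cannot be avoided by a different choice of representative on each orbit. It also applies to every stationary law, so it cannot be avoided by a choice of initialization.

**Example 1 (Isometries).** If $G\subset O(d)$, then $\mathfrak p=0$ and (F) is vacuous. Here $\mathcal B=D$ and $K=G$, and part (a) is the equivalence of [MSV26] for fully projected noise and barrier losses.

**Example 2 (One ReLU neuron).** Let $x=(u,w)$ consist of $a$ incoming and $a'$ outgoing weights, with generator $A=\operatorname{diag}(I_a,-I_{a'})$. Then

$$\operatorname{tr}(P_xA)=a-a'-\frac{|u|^2-|w|^2}{|x|^2}.$$

So (F) holds exactly when $a=a'$, and part (b) already applies to a neuron with three weights. If $\gamma=0$ and $a\ge a'+2$, then (2) shows that $|u|^2-|w|^2$ grows linearly, and no stationary law exists.

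### 3.2 Linear and ReLU networks

Consider $\pi(x)=W_N\cdots W_1$ with $N\ge2$, input dimension $d_0$, output dimension $d_N$, and all hidden widths equal to $r\le\min(d_0,d_N)$. The group is $GL_r^{N-1}$. Let $M$ be the manifold of matrices of rank $r$, restricted to positive determinant if $d_0=d_N=r$.

**Theorem 2 (Linear networks).** Assumption 1 holds. Condition (F) holds if and only if either $N=2$ and $d_0=d_N$, or $d_0=d_N=r=1$.

For a product of two square matrices, with singular values $\lambda_i$ and Lebesgue reference volume, the regularizer is

$$R_*=\gamma\sum_i\lambda_i+\tfrac12\sum_{i,j}\log(\lambda_i+\lambda_j).$$

For a product of three or more square matrices of size at least two, there is no regularizer.

A ReLU architecture is a directed acyclic graph in which every hidden neuron lies on a path from an input to an output. Biases are edges from a constant input. The group rescales the hidden neurons, and $D$ is an open orthant of the edge weights.

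Merge the inputs into one source and the outputs into one sink. A *branch* is a connected component of the hidden neurons together with its incident edges. It is *series-parallel* if it is built from single edges by binary series and parallel compositions. It is *graded* if all its source–sink paths have the same length. In a graded series-parallel branch, give each parallel composition the weight $1/l$, where $l$ is the length of the paths across it.

**Theorem 3 (ReLU networks).** Assumption 1 holds. Condition (F) holds if and only if every branch is series-parallel and graded, and at each hidden neuron the parallel compositions ending there have the same total weight as those starting there.

For fully connected networks, this has three consequences.

- With one hidden layer, (F) holds exactly when the fan-in, counting the bias, equals the fan-out.
- With biases and at least two hidden layers, (F) fails, since the branch is not graded.
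- With two consecutive hidden layers of width at least two, (F) fails, since the branch is not series-parallel.

## 4 Proof overview: building a ratchet

The intuition is as follows. While the predictor rests in a well of the loss, the parameter slides along the orbit to $\mathcal Z$. A crossing to the next well is fast, and hence nearly horizontal. If $\mathcal Z$ is not invariant under horizontal lifting, the forward and backward crossings traverse the same pass at different parameters. Their rates can then violate detailed balance for $e^{-f-R_*}$, and a long chain of wells multiplies the discrepancy.

We make this precise in three steps, proved in Appendices B–D, and then give the construction. For $x\in D$ and non-zero $\tau\in T_{\pi(x)}M$, let $\tau_x$ be the horizontal lift of $\tau$ at $x$. For $x,x'$ in the same orbit, define

$$c(x,\tau)=\frac{e^{-U(x)}}{|\tau_x|^2},\qquad b(x,x';\tau)=\log\frac{c(x,\tau)}{c(x',\tau)}.$$

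Both are unchanged when $x$ or $x'$ is moved by $K$.

### 4.1 Reduction to a curve

Let $n\geq2$, and let $\Gamma:\mathbb T\to M$ be an embedded closed curve with trivial normal bundle. Take tubular coordinates $(s,w)$ with $|w|<2$. After rescaling a normal coordinate, we may assume that $v(s,0)$ is constant. For smooth $\ell:\mathbb T\to\mathbb R$, the loss

$$f_\eta=\ell(s)+\Psi(w)/\eta,\qquad \Psi(w)=\frac{|w|^2}{2(1-|w|^2)}, \tag{4}$$

is admissible on $\{|w|<1\}$.

Put $S=\pi^{-1}(\Gamma)$ and $S_\Lambda=S\cap D_\Lambda$, which is compact. Let $H$ be the horizontal lift of $\partial_s$, and write $c(x)=e^{-U}/|H|^2$. Define

$$\mathcal L\phi=e^{U+\ell}H\big(e^{-\ell}c\,H\phi\big)-Q\nabla U\cdot\nabla\phi.$$

A probability measure $\rho$ on $S_\Lambda$ is *stationary on the curve* if $\int\mathcal L\phi\,d\rho=0$ for all smooth $\phi$ on $S$.

**Proposition 3 (Thin valleys).** As $\eta\to0$, the stationary laws of (1) with loss $f_\eta$ are tight, and every limit point is stationary on the curve.

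### 4.2 The odds between two wells

Mark points $s_0<\sigma_0<s_1<\dots<s_m<\sigma_m$ around $\mathbb T$, with $\Gamma(s_0)=p$ and $\Gamma(s_m)=q$. We call the $s_i$ *wells* and the $\sigma_i$ *passes*. Let $z_i(\cdot)$ be a horizontal lift of $\Gamma$ with $z_i(s_i)\in\mathcal Z$. The *total bias* of the marked curve is

$$\mathfrak b=\sum_{i=0}^{m-1}b\big(z_i(\sigma_i),z_{i+1}(\sigma_i);\Gamma'(\sigma_i)\big).$$

Choose a Morse function $F\ge0$ on $\mathbb T$ whose minima are the wells and whose maxima are the passes. We require that $F$ vanish exactly at $s_0$ and $s_m$, that $F''(s_0)=F''(s_m)$, and that $\sigma_m$ be its unique global maximum.

**Proposition 4 (Stationary odds).** Let $h$ be smooth on $\mathbb T$, and let $\rho_\varepsilon$ be stationary on the curve for $\ell=F/\varepsilon+h$. As $\varepsilon\to0$, the law $\pi_\#\rho_\varepsilon$ converges to a measure on $\{p,q\}$ with

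$$\frac{\text{mass of }q}{\text{mass of }p}=\exp\big(\mathfrak b+R_*(p)-R_*(q)+h(s_0)-h(s_m)\big).$$

### 4.3 Two passes with different biases

A *ray* is a curve $\xi(t)=\pi(e^ty)$, $t\in\mathbb R$. Taking $y$ balanced shows that it is an injective immersion. Indeed, $y$ is then horizontal, and the minimum norm on the orbit grows like $e^t$.

**Proposition 5 (A biased pair).** Suppose (F) fails. Then $n\ge2$, and there is a ray avoiding $p$ and $q$ with the following property. It has horizontal lifts $x(t)$ and $x'(t)$, which meet $\mathcal Z$ at distinct times $u$ and $u'$ respectively, such that $b(x(t),x'(t);\tau)$ is not constant in $(t,\tau)$.

### 4.4 The full construction

*Proof of Theorem 1(b).* Choose $(t_\pm,\tau_\pm)$ at which the bias in Proposition 5 takes values $b_+>b_-$. Take a compact segment of the ray containing $u,u',t_\pm$ in its interior. Its complement is a connected manifold of dimension at least two. So a diffeomorphism of $M$, equal to the identity near the segment, carries two points on its two prolongations to $p$ and $q$.

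We thus obtain a relatively compact coordinate box $(t,y)\in\mathbb R\times\mathbb R^{n-1}$ whose axis contains the segment. After reparameterizing, $p=(0,0)$, $q=(1,0)$, and $u,u',t_\pm\in(0,\frac12)$. By continuity, and since $b$ is even in $\tau$, we may assume $dy_1(\tau_\pm)>0$.

For $k\ge1$, take a smooth path along the axis with successive wells

$$0,\ u,\ u',\ u,\ u',\ \dots,\ u,\ 1,$$

where $u'$ occurs $k$ times. Put a pass at $t_+$ on each trip from $u$ to $u'$, and a pass at $t_-$ on each return trip. Put the first and last passes at $t_+$. The path stays in $[0,\frac12]$ until its last pass, after which it increases to $1$.

Horizontal transport along the axis depends only on the endpoints. With the directions $\tau_\pm$ assigned to the passes, the total bias is therefore $k(b_+-b_-)+C_0$, where $C_0$ does not depend on $k$.

We now make the path embedded by a perturbation that is arbitrarily small in $W^{1,1}$.

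1. Give $y_1$ a small positive derivative until $t$ reaches $\frac34$.
2. Modify the velocity on very short intervals so that it equals $\tau_\pm$ at the passes, keeping $\dot y_1>0$.
3. Bring $y$ back to $0$ while $t$ increases from $\frac34$ to $1$.

The first part of the resulting path is a graph over $y_1$. The last part is a graph over $t$ in a separate region. So the path is an embedded arc from $p$ to $q$.

Horizontal lifts are continuous under $W^{1,1}$ convergence, by Gronwall's inequality. The $K$-orbit $\mathcal Z\cap\pi^{-1}(\xi)$ is continuous in $\xi$, since $\mathcal Z$ is closed and lies in $D_\Lambda$. Hence we can arrange that the total bias changes by at most $1$. Close the arc inside the box and put $\sigma_m$ on the closing piece. The normal bundle is trivial because the box is orientable. We have obtained marked curves with $\mathfrak b_k\to\infty$, and we discard the finitely many with $\mathfrak b_k\le0$.

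Choose $h\ge0$ with $h(s_0)=0$ and $h(s_m)=\mathfrak b_k/2$, and use the loss (4) with $\ell=F/\varepsilon+h$. Claim 1 is immediate. Now let $\eta\to0$ and then $\varepsilon\to0$.

- By Laplace's method, the measure proportional to $e^{-f}$ concentrates on $\{p,q\}$, with odds $e^{-\mathfrak b_k/2}$ for $q$.
- By Propositions 3 and 4, every stationary law concentrates on $\{p,q\}$, with odds $e^{\mathfrak b_k/2+R_*(p)-R_*(q)}$ for $q$.

Both propositions apply to arbitrary sequences of stationary laws, so this convergence is uniform over the choice of law. Taking $\varepsilon_k$ and then $\eta_k$ small enough proves claim 3, and claim 2 for $R=0$. A locally bounded $R$ is bounded on the box, so it changes all probabilities by a bounded factor. This proves claim 2. ∎

## 5 Discussion

In our setting, the orbit-volume theorem extends beyond isometries exactly when the balanced points are flattest. When they are not, the relative weight of two minima depends on the landscape between them, and no locally bounded function of the predictor captures it.

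The lower bound is a worst-case statement, and its losses are designed for the purpose. It does not estimate the error of $R_*$ for any particular dataset. We have not treated noise with a non-zero tangential component, nor the convergence of unbalanced initializations in case (a).

## A Omitted proofs from Section 2, and proof of Theorem 1(a)

*Proof of Lemma 1.* (1) The gradient of $\langle\mu,A\rangle$ is $2Ax$, which is tangent to the orbit. So $\mu$ is constant on horizontal curves, and properness prevents a lift from leaving every compact set. Lifting commutes with $K$ because $K$ acts by isometries preserving $\pi$.

(2) Fix $A\in\mathfrak p$. The function $t\mapsto\frac12|e^{tA}x|^2$ is convex, strictly so unless $Ax=0$. Its derivative at $0$ is $\langle\mu(x),A\rangle$.

Invariance of $\pi$ gives $\nabla\pi^i(gx)=g^{-\top}\nabla\pi^i(x)$. Hence

$$J(e^{tA}x)=J(x)\,\big|(\wedge^ne^{-tA})\,\omega\big|,$$

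where $\omega$ is a unit $n$-vector of the horizontal space. Diagonalizing $A$ shows that $\log J(e^{tA}x)$ is convex in $t$, with derivative $-\operatorname{tr}(P_xA)$ at $0$.

Both functions are $K$-invariant, and $G=K\exp\mathfrak p$. This identifies the critical points and shows that they are minimizers. Strict convexity shows that those of $|x|^2$, and those of $U$, form at most one $K$-orbit.

For existence, the flow $\dot x=-Q\nabla U$ satisfies $\dot\mu=2(\nu-\gamma\mu)$. By properness it stays in a compact subset of the orbit, so it accumulates at a critical point. The same argument applies to $\frac12|x|^2$, for which $\dot\mu=-2\mu$.

(3) Horizontal transport along the radii of a coordinate ball $V$ identifies $\pi^{-1}(V)$ with $V\times\mathcal O_x$. For $x$ balanced, it identifies $\mathcal B$ with $V\times Kx$. So $\mathcal B$ is a submanifold. Its tangent space contains $\mathfrak kx$ and, by (1), the horizontal space. Counting dimensions finishes the proof. ∎

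*Proof of Lemma 2.* The coefficients are smooth on $\pi^{-1}(\Omega)$. Since $Ax$ is orthogonal to $\nabla f$ and to the range of $P$, Itô's formula gives (2). Hence $|\mu(X_t)|\le e^{-2\gamma t}|\mu(X_0)|+\Lambda$, the set $D_\Lambda$ is forward invariant, and it carries every stationary law.

On any set where $\mu$ is bounded, properness gives

$$Lf=-|\nabla f|^2+O(|df|+|\nabla^2f|)\to-\infty\qquad\text{at }\partial\Omega.$$

Thus $f$ is a Lyapunov function. It gives non-explosion and, by the Krylov–Bogolyubov argument, a stationary law.

Let $(g_{ij})$ be the inverse of $(\nabla\pi^i\cdot\nabla\pi^j)$. Then $H_i=\sum_jg_{ij}\nabla\pi^j$ and $P=\sum_iH_i(\nabla\pi^i)^\top$. Consequently

$$\sum_iH_i(\nabla\pi^i\cdot\nabla\phi)=\operatorname{tr}(P\nabla^2\phi)+\sum_i\nabla^2\pi^i[H_i,\nabla\phi]=\operatorname{tr}(P\nabla^2\phi)+\nabla\log(J/v)\cdot\nabla\phi.$$

Substitute this into $L\phi=\operatorname{tr}(P\nabla^2\phi)-(\nabla f+\gamma x)\cdot\nabla\phi$, and split $\nabla U$ into its $P$ and $Q$ parts. This gives (3). ∎

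*Proof of Theorem 1(a).* By (F) and Lemma 1, we have $\mathcal Z=\mathcal B$. So $Q\nabla U=0$ on $\mathcal B$, and every vector field in (3) is tangent to $\mathcal B$. Hence $X_t$ remains in $\mathcal B$.

Give $M$ the metric $g$ for which $\mathcal B\to M$ is a Riemannian submersion. On $\mathcal B$ we have $ve^{-U}=\sqrt{\det g}\,e^{-\gamma|x|^2/2}$. By (3), $\pi(X_t)$ is then the diffusion with generator

$$\Delta_g-\nabla_g(f+\tfrac\gamma2|x|^2)\cdot\nabla_g.$$

It is non-explosive, and reversible for the density $e^{-f-R_*}$ with respect to the reference volume.

For invariant $\phi$, the co-area formula and integration by parts give

$$\Delta_{\mathcal B}\phi=\Delta_g\phi+\nabla_g\log\operatorname{vol}(Kx)\cdot\nabla_g\phi.$$

So the diffusion in the theorem has the same projection to $M$. Both generators commute with $K$, so both marginal laws remain $K$-invariant. A $K$-invariant law on $\mathcal B$ is determined by its image on $M$. This proves the equivalence, and shows that the $K$-invariant lift of $e^{-f-R_*}$ is stationary. ∎

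## B Reduction to a curve

*Proof of Proposition 3.* All estimates are on $D_\Lambda\cap\pi^{-1}(\Omega)$, with constants independent of small $\eta$. Let $\rho_\eta$ be a stationary law.

*Concentration.* We have $|\nabla\Psi|^2\ge C^{-1}\Psi$ and $L\Psi\le C-|\nabla\Psi|^2/(2\eta)$. Hence

$$L(\Psi^2)\le2C\Psi-(\Psi/\eta-2)|\nabla\Psi|^2.$$

Treating the cases $\Psi\ge4\eta$ and $\Psi<4\eta$ separately gives $L(\Psi^2)\le C'\eta-\Psi^2/(C'\eta)$. The standard Lyapunov bound for stationary laws yields $\int\Psi^2d\rho_\eta=O(\eta^2)$. Therefore

$$\int|w|^3d\rho_\eta=O(\eta^{3/2}). \tag{5}$$

In particular, the laws are tight and their limit points are carried by $S_\Lambda$.

*Test functions.* Given $\phi$ on $S$, we construct an extension $\tilde\phi$ such that

$$\sum_aw_aV^a=O(|w|^3),\qquad\text{where }V^a=\nabla w_a\cdot\nabla\tilde\phi. \tag{6}$$

Start with any extension $\phi_0$. Let $\Theta=(\nabla w_a\cdot\nabla w_b)$, which is positive definite. Define the vector $\beta$ by $(\Theta\beta)_a=-\nabla w_a\cdot\nabla\phi_0$, and put $T_{ab}=\nabla w_a\cdot\nabla\beta_b$. Let $Y$ be the symmetric solution of $\Theta Y+Y\Theta=-(T+T^\top)$.

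For $\tilde\phi=\phi_0+w\cdot\beta+\frac12w^\top Yw$, we have $V=(T+\Theta Y)w+O(|w|^2)$. The matrix $T+\Theta Y$ is skew, so (6) holds. Finally, multiply $\tilde\phi$ by a cutoff in $w$ that equals $1$ near $0$ and is supported in $\{|w|\le\frac12\}$.

*Passing to the limit.* Let $L^\ell$ be the generator with loss $\ell(s)$. By (6), $L\tilde\phi=L^\ell\tilde\phi+O(|w|^3/\eta)$. By (5) and stationarity, every limit point $\rho$ satisfies $\int L^\ell\tilde\phi\,d\rho=0$.

Apply $H_a$ once, and then twice, to (6). This gives $V^a=0$ and $H_aV^a=0$ on $S$. So only the $s$-term of the sum in (3) survives on $S$. Since $V=0$ there, we also have $\nabla s\cdot\nabla\tilde\phi=H\phi/|H|^2$. As $v(s,0)$ is constant, $L^\ell\tilde\phi=\mathcal L\phi$ on $S$. ∎

## C The stationary odds

*Proof of Proposition 4.* Adding $h(s)$ to $U$ changes neither $Q\nabla U$, nor $\mathcal Z$, nor $\mathfrak b$. So we may absorb $h$ into $U$ and take $\ell=F/\varepsilon$.

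Put $E=e^{F/\varepsilon}$ and $\mathcal N=-Q\nabla U\cdot\nabla$. Let $\lambda$ be the probability measure proportional to $e^UE\rho_\varepsilon$. Stationarity reads

$$\int H(E^{-1}c\,H\phi)\,d\lambda=-\int e^{-U}E^{-1}\,\mathcal N\phi\,d\lambda. \tag{7}$$

It suffices to argue along a subsequence on which $\lambda\to\lambda^*$ weakly. Indices are cyclic. We write $x(r)$ for the horizontal transport of $x$ to the point $\Gamma(r)$, and $I_i=(\sigma_{i-1},\sigma_i)$ for the basin of $s_i$. Let $\|\chi\|=\sup_{S_\Lambda}(|\chi|+|Q\nabla\chi|)$. Transport preserves $S_\Lambda$ and has bounded derivatives there.

*The basic estimate.* For $x$ above $[s_i,s_{i+1}]$, define

$$T_i=\int_{s_i}^{s_{i+1}}E\,dr,\qquad \mathcal A_i\chi(x)=\frac1{T_i}\int_{s_i}^{s_{i+1}}E(r)\,\frac{\chi}{c}(x(r))\,dr.$$

Fix functions $\theta_i(s)\in[0,1]$, supported in $(s_i,s_{i+1})$ and equal to $1$ near $\sigma_i$. Then $\mathcal A_i\theta_i\to1/c(x(\sigma_i))$ uniformly on $S_\Lambda$.

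Given a smooth $\chi$, and numbers $a_i$ with $\sum_iT_ia_i=0$, put

$$\kappa_i=\frac{a_i-\mathcal A_i\chi}{\mathcal A_i\theta_i},\qquad\tilde\chi=\chi+\sum_i\theta_i\kappa_i.$$

Then $H\kappa_i=0$ and $\mathcal A_i\tilde\chi=a_i$, and $\|\tilde\chi\|\le C(\|\chi\|+\max_i|a_i|)$.

Solve $cH\phi=E\tilde\chi$ with $\phi=0$ above $s_0$. The solution is constant on the orbit above each well, and it closes up around $\mathbb T$ because $\sum_iT_ia_i=0$. Since $\mathcal N$ differentiates along orbits, for $s\in I_i$ we get

$$|\mathcal N\phi|\le C\|\tilde\chi\|\,\Big|\int_{s_i}^sE\,dr\Big|=o(1)\,\|\tilde\chi\|\,E(s).$$

The last step is uniform in $s$, because $F$ is strictly monotone from each well to each adjacent pass. Inserting $\phi$ into (7) gives

$$\Big|\int\Big(H\chi+\sum_i\theta_i'\kappa_i\Big)d\lambda\Big|\le o(1)\big(\|\chi\|+\max_i|a_i|\big), \tag{8}$$

where $o(1)$ does not depend on $\chi$ or $a$.

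*Step 1: bounded density.* Take $\chi=\chi(s)$ and $a=0$. Then $|\int\chi'd\lambda|\le C\sup|\chi|$. So the $s$-marginal of $\lambda$ has a density with uniformly bounded variation, and this density is uniformly bounded.

*Step 2: structure on a basin.* Take $a=0$ and $\chi=\zeta(s)\psi(x(s_i))$. Here $\psi$ is a fixed smooth function on the orbit above $s_i$, and $\zeta$ is supported in a fixed compact interval $I'\subset I_i$. As $I'$ contains no pass, $\kappa_j=o(1)\sup|\zeta|$ for all $j$.

By (8), the density of the $s$-marginal of $\psi(x(s_i))\lambda$ has variation $o(1)$ inside $I'$. It therefore converges to a constant, locally uniformly on $I_i$. In the coordinates $(s,x(s_i))$, this shows that $\lambda^*=ds\otimes\lambda_i$ on $I_i$, for a finite measure $\lambda_i$ on the orbit above $s_i$.

Let $m_i$ be the mass of $\lambda_i$. By Step 1, $\lambda^*$ does not charge the passes, so $\sum_i|I_i|m_i=1$. Now let $\zeta\in C_c^\infty(I_i)$ take values in $[0,1]$ and equal $1$ near $s_i$. Steps 1 and 2 give, for smooth $\psi$ above $I_i$,

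$$\frac{\int\zeta\,\psi\,E^{-1}d\lambda}{\int\zeta E^{-1}ds}\longrightarrow\int\psi\,d\lambda_i. \tag{9}$$

*Step 3: each well is at noise equilibrium.* Use $\phi=\zeta(s)\,U(x(s_i))$ in (7). The left side is $O(\varepsilon^{-1}\sup_{\operatorname{supp}\zeta'}E^{-1})$, which is negligible compared with $\int\zeta E^{-1}ds$. By (9), $\int e^{-U}|Q\nabla U|^2d\lambda_i=0$. So $\lambda_i$ is carried by $Kz_i(s_i)$.

*Step 4: balance at a pass.* Fix $i<m$. Take $\chi=0$, $a_i=1$, $a_m=-T_i/T_m$, and all other $a_j=0$. Then $a_m\to0$, since $\sigma_m$ is the highest pass. So (8) gives

$$\int\theta_i'(s)\,c(x(\sigma_i))\,d\lambda^*=0.$$

The function $\theta_i$ rises from $0$ to $1$ in $I_i$ and falls back to $0$ in $I_{i+1}$. By Step 3 and $K$-invariance,

$$m_i\,c(z_i(\sigma_i))=m_{i+1}\,c(z_{i+1}(\sigma_i)).$$

Hence all $m_i$ are positive, and $m_m/m_0=e^{\mathfrak b}$.

Finally, $\rho_\varepsilon$ is proportional to $e^{-U}E^{-1}\lambda$. By (9), the unnormalized masses near $s_0$ and $s_m$ are asymptotic to

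$$m_i\,e^{-U(z_i(s_i))}\sqrt{2\pi\varepsilon/F''(s_i)},\qquad i\in\{0,m\}.$$

The remaining mass is exponentially small. Restoring $h$, we have $U(z_i(s_i))=R_*(\Gamma(s_i))+h(s_i)$, which gives the stated odds. ∎

## D Existence of a biased pair

*Proof of Proposition 5.* If $n=1$, the horizontal space at a balanced point $x$ is $\mathbb Rx$. Then $\nu=\mu/|x|^2=0$ and (F) holds. So $n\ge2$.

The predictors whose balanced points have $\nu\ne0$ form a non-empty open set. This set is not covered by the rays through $p$ and $q$. Choose a predictor in it off those two rays, and a point $x\in\mathcal Z$ above it. Then $\mu(x)\neq0$, since otherwise $x$ would be balanced with $\nu(x)=0$. The horizontal lifts of the ray through $\pi(x)$ are the solutions of $\dot x=P_xx$.

*Step 1: the lift through $x$ leaves $\mathcal Z$.* Suppose not. Write $Qx=Ax$, where $A=A_++A_-\in\mathfrak p\oplus\mathfrak k$. The initial velocity of the lift is $x-Ax$. The projection $P$ is invariant under dilations, and $T_{gx}\mathcal O_x=g\,T_x\mathcal O_x$. So the derivative of $P$ in this direction is $PAQ+QA^\top P$.

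Along the lift, $\operatorname{tr}(PA_+)=\gamma\langle\mu,A_+\rangle$ is constant. Differentiating, and using $\operatorname{tr}(PA_-PA_+)=0$, we get

$$0=\operatorname{tr}(PAQA_+)=|QA_+P|^2+\tfrac12\operatorname{tr}\big(P[A_-,A_+]\big).$$

Since $[A_-,A_+]\in\mathfrak p$ and $x\in\mathcal Z$, the last term equals

$$\tfrac\gamma2\langle[A_-,A_+]x,x\rangle=-\gamma\langle A_-x,A_+x\rangle=\gamma|A_-x|^2.$$

Here we used $\langle A_-x,Ax\rangle=\langle A_-x,x\rangle=0$. Therefore $A_-x=0$, and $A_+$ commutes with $P$.

It follows that $A_+Px=0$ and $A_+Qx=Qx$. Hence $e^{-tA_+}x=Px+e^{-t}Qx$ converges as $t\to\infty$. By properness the limit lies in $D$, so $\log J$ stays bounded along this curve. On the other hand, $A_+$ preserves the horizontal space at $x$, so

$$\log J(e^{-tA_+}x)-\log J(x)=t\operatorname{tr}(PA_+)=t\gamma|Qx|^2.$$

Thus $Qx=0$, that is, $\mu(x)=0$. This is a contradiction.

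Let $x(t)$ be this lift, with $x(u)=x$, and choose $u'$ with $x(u')\notin\mathcal Z$. Let $x'(t)$ be a lift with $x'(u')\in\mathcal Z$.

*Step 2: the bias is not constant.* Suppose it is. Independence of $\tau$ means that $|\tau_{x'}|^2=\alpha(t)|\tau_x|^2$ for all $\tau$, for some $\alpha(t)>0$. Then $J(x')=\alpha^{-n/2}J(x)$. With $\theta=|x'|^2-|x|^2$, we have

$$b=(1-\tfrac n2)\log\alpha+\tfrac\gamma2\theta,\qquad\dot\theta=2(\alpha-1)|P_xx|^2. \tag{10}$$

The second identity holds because $P_xx$ and $P_{x'}x'$ lift the same non-zero vector.

We claim that $\alpha\to1$ and $\theta\to0$ as $t\to\infty$. The point $y=e^{-t}x(t)$ stays in one orbit, and $\mu(y)=O(e^{-2t})$. By properness, it approaches the balanced $K$-orbit there, on which the norm is a constant $r$.

The orbit map is open, so $y=e^Ay_0$ with $y_0$ balanced and $A\to0$ in $\mathfrak p$. Convexity gives

$$0\le|y|^2-r^2\le2\langle\mu(y),A\rangle=o(e^{-2t}).$$

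The same holds for $y'=e^{-t}x'(t)$. Hence $\theta\to0$, and $\alpha=|P_{y'}y'|^2/|P_yy|^2\to1$.

The constant value of $b$ is therefore $0$, so $\gamma\theta=(n-2)\log\alpha$. Since $n\ge2$, (10) gives $\theta\dot\theta\ge0$. As $\theta\to0$, we conclude that $\theta\equiv0$, and then that $\alpha\equiv1$. So $U(x(u'))=U(x'(u'))$. By Lemma 1, $x(u')\in\mathcal Z$, which is a contradiction. ∎

## E Proofs for examples

### E.1 Linear networks

*Proof of Theorem 2.* The factorizations of a matrix of rank $r$ form one orbit. The map $\pi$ is a submersion, since it is equivariant for the transitive action of $GL_{d_N}\times GL_{d_0}$ on the matrices of rank $r$. The moment map is determined by the matrices $W_lW_l^\top-W_{l+1}^\top W_{l+1}$. When they vanish, all layers have the same operator norm, and the norm of the product is its $N$-th power.

Suppose $(\pi,\mu)$ stays in a compact set along an unbounded sequence. After normalization, a subsequence converges to a non-zero point with zero moment map and zero product, which is impossible. So such sequences are bounded, and their limit points lie in $D$. This proves Assumption 1.

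After orthogonal changes of basis, a balanced point has every layer equal to $\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, padded with zeros. The horizontal space is spanned by the gradients of the entries $(i,j)$ of the product, and these gradients are mutually orthogonal.

For $i,j\le r$, the gradient is supported on entry $(i,j)$ of each layer. After normalization, its squared component in layer $l$ is

$$p_l^{ij}=\sigma_i^{2(N-l)}\sigma_j^{2(l-1)}/S_{ij},$$

where the normalizing constant satisfies $S_{ij}=S_{ji}$. For $j>r\geq i$ the gradient lies in the first layer, and for $i>r\geq j$ it lies in the last.

Let $A$ act by $\delta W_l=CW_l$ and $\delta W_{l+1}=-W_{l+1}C$. Then

$$\operatorname{tr}(PA)=\sum_{i\le r}C_{ii}\Big[\sum_{j\le r}\big(p_l^{ij}-p_{l+1}^{ji}\big)+(d_0-r)\mathbf 1_{l=1}-(d_N-r)\mathbf 1_{l=N-1}\Big].$$

For $N=2$, the bracket equals $d_0-d_N$. For $N\ge3$, taking all $\sigma_i$ equal shows that (F) forces $d_0=d_N=r$. The bracket for $l=1$ is then

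$$\sum_j\sigma_i^2\big(\sigma_i^{2N-4}-\sigma_j^{2N-4}\big)/S_{ij}.$$

This is positive if $r\ge2$ and $\sigma_i$ is strictly the largest. If $d_0=d_N=r=1$, all brackets vanish. ∎

### E.2 ReLU networks

*Proof of Theorem 3.* The generators multiply $x_e$ by $s_{\mathrm{head}(e)}-s_{\mathrm{tail}(e)}$, where $s$ is a function on the vertices that vanishes at the source and sink. We take $\pi(x)$ to be $(\log|x_e|)_e$ modulo these vectors. The moment map records the net inflow of $y_e=x_e^2$ at each hidden neuron.

*Properness.* Suppose $(\pi,\mu)$ stays in a compact set. Decompose $y$ into weighted directed paths. Those with a hidden endpoint have total weight $O(|\mu|)$. The weight of a source–sink path is at most the geometric mean of $y$ along it, which is a continuous function of $\pi(x)$. So $y$ is bounded above. Every edge lies on a source–sink path whose product is bounded below, so $y$ is also bounded away from zero. This proves Assumption 1.

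*Reformulation.* Call a function on edges a *flow* if its net inflow vanishes at every hidden neuron. Horizontal vectors have the form $(k_e/x_e)$ with $k$ a flow. Condition (F) says that $p_e=(P_x)_{ee}$ is a flow whenever $y$ is a positive flow. The matrix $P$ is block diagonal over the branches, so we may treat a single branch. Signs do not affect $p$, so we take $x>0$.

*An obstruction.* An *ear sequence* starts with a source–sink path $C_1$. Each later $C_i$ is a directed path of new edges that meets the earlier ones exactly at its endpoints. Every ear sequence can be continued until it covers the branch, and the number of ears is then the dimension of the space of flows.

For a complete sequence, extend $C_i$ to a source–sink path $\hat C_i\subset C_1\cup\dots\cup C_i$. Put $y=\sum_i\varepsilon^i\mathbf 1_{\hat C_i}$. As $\varepsilon\to0$, the horizontal vectors $\varepsilon^{i/2}\mathbf 1_{\hat C_i}/x$ converge to the mutually orthogonal vectors $\mathbf 1_{C_i}$. Hence $p\to\sum_i\mathbf 1_{C_i}/|C_i|$, and (F) implies that

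$$\sum_i\frac{\delta_{\mathrm{end}(C_i)}-\delta_{\mathrm{start}(C_i)}}{|C_i|} \tag{11}$$

vanishes at every hidden neuron. Two partial sequences that cover the same subgraph have a common continuation. They must therefore give the same value of (11) at every hidden neuron.

We use the following theorem [Duf65, VTL82]. Consider an acyclic two-terminal graph in which every edge lies on a source–sink path. It is series-parallel unless it contains five internally disjoint directed paths

$$a\to u,\quad a\to u',\quad u\to u',\quad u\to a',\quad u'\to a'$$

among four distinct vertices.

Suppose such paths exist. Let $C_1$ pass through $a\to u\to a'$. We may continue with $a\to u'\to a'$ and then $u\to u'$. We may instead continue with $u\to u'\to a'$ and then $a\to u'$. The ear starting at the hidden neuron $u$ has different lengths in the two sequences, so they give different values of (11). Hence (F) forces the branch to be series-parallel.

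Every parallel composition has a hidden endpoint, because the hidden neurons of a branch are connected. Take one path across each of its two sides, of lengths $l$ and $l'$. Using either one inside $C_1$ and the other as $C_2$ gives $1/l=1/l'$. By induction on the decomposition, the branch is graded.

*The graded series-parallel case.* Let $y$ be a positive flow. Regard the $y_e$ as conductances, and identify the source with the sink. The usual formula for $Q$ shows that $1-p_e$ is $y_e$ times the effective resistance across $e$.

Let $T$ be a subnetwork in the decomposition, with terminals $a_T,a_T'$ and path length $l_T$. Let $\varphi_T$ be the total flow of $y$ through it. By induction, its resistance is $r_T=l_T/\varphi_T$. Let $r_T'$ be the resistance of the rest of the network between its terminals, and put $t_T=r_T/(r_T+r_T')$. The series and parallel laws give:

- $t_e=p_e$ for a single edge;
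- $t_{T_1}/l_{T_1}=t_{T_2}/l_{T_2}=t_T/l_T$ for a series composition;
- $t_{T_1}+t_{T_2}=1+t_T$ for a parallel composition.

By induction, the net inflow of the restriction of $p$ to $T$ is

$$\frac{t_T}{l_T}\big(\delta_{a_T'}-\delta_{a_T}\big)+\sum_{T'}\frac{\delta_{a_{T'}'}-\delta_{a_{T'}}}{l_{T'}},$$

where $T'$ runs over the parallel compositions in $T$. For the whole branch, the first term vanishes at hidden neurons. The second does not depend on $y$, and it vanishes at all hidden neurons exactly under the condition in the theorem. ∎
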